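# The Observation Time for Learning Error Propagation in a Serial AI System Is Exponential in the Gap Between Logged Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in a multi-stage artificial intelligence (AI) system can propagate from one stage to the next. Pan et al. (2026) learn this propagation from synchronized error logs of every module. This paper determines how far that data requirement can be reduced. We study the stationary serial case of their model: $S$ stages of one module each, exponential kernels, parameters in a fixed compact range, and on average at most one error triggered directly by each error. The last stage and any set of other stages are logged, and $L$ is the largest gap between logged stages. We prove that the observation time needed to estimate all parameters to a small root mean square error $\varepsilon$ lies between $c(Se^{L})^{c}\varepsilon^{-2}$ and $(Se^{L})^{C}\varepsilon^{-2}$, where $c$ and $C$ depend only on the parameter range. The upper bound holds even if the logs come from separate runs. The lower bound holds even if i) the logs are synchronized, ii) all kernels are known, and iii) errors do not attenuate. Consequently, $\Theta(S/\log S)$ logged stages are necessary and sufficient for learning from a polynomially long record. The results concern observation time, not computation time.

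## 1 Introduction

An AI system, such as the perception system of an autonomous vehicle, passes information through a sequence of functional stages. Each stage commits *primary errors* of its own and *propagated errors* triggered by the preceding stage. The second mechanism is called error propagation (EP). Pan et al. (2026) describe both kinds of error by a layered point process and fit it to the error times of all modules, recorded on one clock in a simulator.

Outside a simulator such records are expensive, because recognizing an internal error requires ground truth for that stage. It is therefore useful to know how many stages must be logged, and whether they must be logged together. We use the following terms.

- **Definition 1.** A *logging design* is a set of stages $\mathcal L=\{s_1<\dots<s_M=S\}$. With $s_0=0$, its *gap* is $L=\max_i(s_i-s_{i-1})$. Logging every stage gives $L=1$, and logging only the system output gives $L=S$.
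- **Definition 2.** *Joint logs* record the error times of all stages in $\mathcal L$ during $[0,T)$ in one run. *Disjoint logs* record each stage in $\mathcal L$ during $[0,T)$ in its own independent run.

Finding the cost of a design raises three challenges.

1. *Data challenge.* Disjoint logs never show an upstream error together with its consequences.
2. *Estimation challenge.* Unlogged stages must be undone one at a time. Each step should lose only a constant factor in accuracy, and the losses should not compound across logged stages.
3. *Lower-bound challenge.* If errors die out geometrically, distant stages are hard to learn for an obvious reason. Without attenuation, every stage contributes a comparable share of the output errors, and these arrive in large bursts. A lower bound must then control dependence of every order.

Regarding data, the serial model was introduced by Pan et al. (2022) and extended to several modules per stage by Pan et al. (2024). Pan et al. (2026) argue that disjoint module-level or system-level data cannot support a model of EP. They give a consistency statement for complete logs, with no rate and no lower bound. With hidden stages, the model is an iterated cluster process (Neyman and Scott, 1958), whose second-order structure was studied by Møller and Christoffersen (2018).

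Regarding estimation, Andersen et al. (2018) fit two levels of clustering by moments, and Hong and Shelton (2022) fit deep cluster processes by Monte Carlo EM. For Hawkes processes, Achab et al. (2018) use third-order cumulants, and Jung and Lee (2026) use them for local identification under a latent common signal. Jin and Huang (2026) identify latent subprocesses through rank conditions, assuming a common decay function. Linkerhägner et al. (2026) study the observation time needed to recover an interaction graph. To our knowledge, none of these works bounds the observation time in terms of the number of hidden stages. Our upper bound removes one layer at a time and uses analytic continuation, in the spirit of Lipschitz stability results for inverse problems (Alessandrini and Vessella, 2005).

Regarding lower bounds, perturbations that cancel to high order are a standard device. They give exponential lower bounds for population histories (Kim et al., 2019). Polynomials that are small on part of the complex plane play the same role in trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). The step needed here is to establish such cancellation, in total variation, for whole generations of a critical branching random walk.

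For the serial model under Assumptions 1 and 2 below, the contributions are as follows.

- **An estimator for disjoint logs,** whose mean squared error is at most $(Se^L)^C/T$ (Theorem 1).
- **A lower bound for all estimators,** which is exponential in $L$ even with joint logs, known kernels and no attenuation (Theorem 2).
- **The cost of every design,** up to the constant in the exponent (Theorem 3), and the number of stages that a given time budget requires (Corollary 1).

Table 1 compares these results with those of Pan et al. (2026).

**Table 1: Existing and Present Results**

| | Pan et al. (2026) | This paper |
|---|---|---|
| Modules per stage | Any number | One |
| Logged stages | All | Any set containing the last |
| Type of logs | Joint | Joint or disjoint |
| Guarantee | Consistency | Risk at most $(Se^L)^C/T$ |
| Lower bound | None | $c\min\{1,(Se^L)^c/T\}$ |

Section 2 presents the model, the estimator and the bounds. Section 3 works out their consequences in three cases, and Section 4 concludes. The proofs are in Appendices A and B.

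## 2 Methodology

### 2.1 Model Formulation

Let $S\ge2$, and let $\mathbf t_s$ be the set of error times at stage $s$.

- **Assumption 1.** The system is serial and stationary. The process $\mathbf t_1$ is Poisson on $\mathbb R$ with rate $\mu_1$. For $s\ge2$, given stages $1,\dots,s-1$, the process $\mathbf t_s$ is Poisson on $\mathbb R$ with intensity
$$
\lambda_s(t)=\mu_s+\sum_{t'\in\mathbf t_{s-1},\ t'<t}\alpha_s\beta_s e^{-\beta_s(t-t')}.\tag{1}
$$
- **Assumption 2.** For a fixed $A\ge2$, we have $\mu_s,\beta_s\in[1/A,A]$ and $\alpha_s\in[1/A,1]$.

This is the model of Pan et al. (2026) with one module per stage, with the kernel normalized as in their numerical study. The parameter $\theta$ has $3S-2$ coordinates and ranges over the box $\Theta$ of Assumption 2. The mean error rates satisfy $\Lambda_s=\mu_s+\alpha_s\Lambda_{s-1}$ with $\Lambda_0=0$. Hence $1/A\le\Lambda_s\le AS$ for $s\geq1$.

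Throughout, $|\cdot|$ is the maximum norm on vectors. The constants $c,C>0$ depend only on $A$ and may change from line to line. Since $S\ge2$, constant factors can be absorbed into powers of $S$.

We use the cluster form of (1) (Hawkes and Oakes, 1974). Primary errors occur at stage $r$ as a Poisson process of rate $\mu_r$. Each error at stage $s-1$ has a Poisson$(\alpha_s)$ number of children at stage $s$, after independent exponential delays of rate $\beta_s$. Let $\mathcal C_{r,s}$ be the set of times of the stage-$s$ descendants of an error at stage $r$ and time $0$, with $\mathcal C_{s,s}=\{0\}$.

### 2.2 Model Estimation

#### 2.2.1 Spectral Recursion

For imaginary $z$, define
$$
P_s(z)=\sum_{r\le s}\mu_r\,\mathbb E\sum_{x_1,x_2\in\mathcal C_{r,s}}e^{-z(x_1-x_2)},\qquad
Q_s(z)=\sum_{r\le s}\mu_r\,\mathbb E\sum_{x_1,x_2,x_3\in\mathcal C_{r,s}}e^{-z(x_1+x_2-2x_3)},
$$
where the sums include repeated points. These are the spectrum of $\mathbf t_s$ and one slice of its bispectrum, so they depend only on the marginal law of stage $s$. Put
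$$
V_s(z)=\big(\Lambda_s,\,P_s(z),\,P_s(2z),\,Q_s(z)\big)^\top,\qquad V_0=0,
$$
$$
\kappa_s(z)=\frac{\alpha_s\beta_s}{\beta_s+z},\qquad g_s(z)=\kappa_s(z)\kappa_s(-z),\qquad h_s(z)=\kappa_s(z)^2\kappa_s(-2z).
$$

**Proposition 1.** Let $\mathbf 1=(1,1,1,1)^\top$ and $\mathbf M_1=0$. Then
$$
V_s=\mu_s\mathbf 1+\mathbf M_sV_{s-1},\quad\text{where for }s\ge2\quad
\mathbf M_s(z)=\begin{pmatrix}\alpha_s&0&0&0\\ \alpha_s&g_s(z)&0&0\\ \alpha_s&0&g_s(2z)&0\\ \alpha_s&2g_s(z)&g_s(2z)&h_s(z)\end{pmatrix}.\tag{2}
$$

Thus $V_s$ extends to a rational function that is analytic for $|z|>A$, including at $z=\infty$. Its expansion at infinity reveals the parameters of stage $s$, after which (2) can be inverted. The next result shows that this procedure is stable, using only frequencies in the fixed band $I=[8A,16A]$.

**Proposition 2.** For all $\theta,\theta'\in\Theta$,
$$
|\theta-\theta'|\le (Se^L)^{C}\max_{s\in\mathcal L}\ \sup_{\omega\in I}\big|V_s(\mathrm i\omega;\theta)-V_s(\mathrm i\omega;\theta')\big|.\tag{3}
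$$

#### 2.2.2 The Estimator and Its Statistical Property

Fix a sub-window length $d\ge1$. Put $K=\lfloor T/d\rfloor$ and $\Omega=I\cap(2\pi/d)\mathbb Z$.

- **Transform step.** For $s\in\mathcal L$ and $k\le K$, let $J_{s,k}(\omega)$ be the sum of $e^{-\mathrm i\omega t}$ over $t\in\mathbf t_s\cap[(k-1)d,kd)$.
- **Moment step.** For $\omega\in\Omega$, compute
$$
\widehat Y_s(\omega)=\frac1{Kd}\sum_{k=1}^K\Big(J_{s,k}(0),\ |J_{s,k}(\omega)|^2,\ |J_{s,k}(2\omega)|^2,\ J_{s,k}(\omega)^2J_{s,k}(-2\omega)\Big)^\top .
$$
- **Matching step.** Stack these vectors into $\widehat Y$ and put $y(\theta)=\mathbb E_\theta\widehat Y$. Let $\widehat\theta$ be a measurable minimizer of $|\widehat Y-y(\theta)|$ over $\Theta$.

If $T<d$, let $\widehat\theta$ be any fixed point of $\Theta$. No coordinate of $\widehat Y$ involves two different logs.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, there is a length $d$ depending only on $A$, $S$ and $L$ such that, for joint or disjoint logs and all $T>0$,
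$$
\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat\theta-\theta|^2\le\frac{(Se^L)^C}{T}.
$$

### 2.3 Lower Bound

Take $\alpha_s=\beta_s=1$ for all $s$. The descendants of an error then form a critical branching random walk with Poisson$(1)$ offspring and standard exponential delays.

The *shape* of a finite nonempty set of times is its translate whose earliest point is $0$. The empty set is its own shape. Let $\nu_n$ be the law of the shape of generation $n$, and let $\|\cdot\|$ be the total variation norm of a signed measure.

**Proposition 3.** Let $m\ge1$ and $N\ge2048m$ be integers, and put $w_i=(-1)^i2^{-m}\binom mi$. Then
$$
\Big\|\sum_{i=0}^m w_i\,\nu_{N+1+i}\Big\|\le(4/5)^{m/2}.\tag{4}
$$

The idea is as follows. Advancing $j$ separate lineages by one generation multiplies their Fourier transform by $\prod_{v\le j}(1-\mathrm i\omega_v)^{-1}$. For large $j$ this multiplier can be arbitrarily close to $-1$, and there an alternating sum does not cancel. However, a stationary log does not reveal when a family began, so only frequencies with $\sum_v\omega_v=0$ matter. On that hyperplane the multiplier stays away from $-1$, uniformly in $j$.

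**Theorem 2 (Lower bound).** Under Assumption 1, suppose it is known that $\alpha_s=\beta_s=1$ for all $s$. There is an absolute constant $c>0$ such that, for every design, joint or disjoint logs, every $T>0$ and every estimator $\widetilde\mu$,
$$
\sup_{\mu\in[1/2,3/2]^S}\mathbb E_\mu|\widetilde\mu-\mu|^2\ge c\min\Big\{1,\ \frac{\max\{\sqrt S,\ e^{cL}/S\}}{T}\Big\}.
$$

### 2.4 Design Evaluation

We evaluate a design by its minimax risk
$$
R_T(\mathcal L)=\inf_{\widetilde\theta}\ \sup_{\theta\in\Theta}\mathbb E_\theta|\widetilde\theta-\theta|^2 .
$$

**Theorem 3.** Under Assumptions 1 and 2, for every design, joint or disjoint logs, and all $T>0$,
$$
c\min\Big\{1,\frac{(Se^L)^c}{T}\Big\}\le R_T(\mathcal L)\le\frac{(Se^L)^C}{T}.\tag{5}
$$

*Proof.* The systems in Theorem 2 belong to $\Theta$. Moreover,
$$
\max\{\sqrt S,\ e^{cL}/S\}\ge(\sqrt S)^{3/4}(e^{cL}/S)^{1/4}=S^{1/8}e^{cL/4}.
$$
The claim follows from Theorems 1 and 2. ∎

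For small $\varepsilon$, the least $T$ with $R_T(\mathcal L)\le\varepsilon^2$ therefore lies between $c(Se^L)^c\varepsilon^{-2}$ and $(Se^L)^C\varepsilon^{-2}$. In particular, synchronizing the logs can change at most the constants in these bounds.

## 3 Case Study

The three cases below are analytical. No simulation is involved.

### 3.1 A Fixed Time Budget

**Corollary 1.** Under Assumptions 1 and 2, there are $\varepsilon_0,C_1>0$, depending only on $A$, with the following property. If $\varepsilon\le\varepsilon_0$ and $\varepsilon^2T\ge S^{C_1}$, then the least number $M^*$ of logged stages for which $R_T\le\varepsilon^2$ satisfies
$$
\frac{cS}{\log(\varepsilon^2T)}\le M^*\le\Big\lceil\frac{CS}{\log(\varepsilon^2T)}\Big\rceil .
$$

*Proof.* Let $c,C$ be as in (5), and take $\varepsilon_0^2<c$ and $C_1=2C/\log2$. If $R_T\le\varepsilon^2$, then $c(Se^L)^c\le\varepsilon^2T$. Hence $L$ is at most a constant times $\log(\varepsilon^2T)$, and a design with gap $L$ has at least $S/L$ stages.

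Conversely, put $L_0=\lfloor\log(\varepsilon^2T)/(2C)\rfloor\ge1$. Then $(Se^{L_0})^C\le\varepsilon^2T$, and $\lceil S/L_0\rceil$ stages suffice to make the gap at most $L_0$. ∎

At a fixed small accuracy, a polynomial budget thus requires $\Omega(S/\log S)$ logged stages. That order of stages suffices for some polynomial budget.

### 3.2 Attenuating and Non-Attenuating Systems

Suppose that $\alpha_s=\alpha<1$ and $\beta_s=1$ for all $s$. An error at the start of the longest gap has on average only $\alpha^{L-1}$ descendants at the next logged stage. Lemma 9 then gives an exponential lower bound directly.

Theorem 2 shows that attenuation is not the only obstacle. In its systems, every stage is the origin of at least a fraction $1/(3S)$ of the output error rate. Every primary error also reaches the output with probability at least $1/S$, by (B.3). Nevertheless, for large $S$, Appendix B.2 exhibits two such systems whose primary rates at one stage differ by $1/2$, and whose output logs have Kullback–Leibler divergence at most $CTe^{-cS}$.

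### 3.3 System-Level Data Only

For $\mathcal L=\{S\}$, Theorem 3 places the risk between $c\min\{1,e^{cS}/T\}$ and $e^{CS}/T$.

Here the third-order coordinate of $\widehat Y$ cannot be dropped. By (2), the mean and spectrum of the output are determined by $2S-1$ numbers: $\Lambda_S$, the rates $\beta_2,\dots,\beta_S$, and the products $\Lambda_r\prod_{s>r}\alpha_s^2$ for $r<S$. No continuous map from the $(3S-2)$-dimensional box $\Theta$ to $\mathbb R^{2S-1}$ is injective.

## 4 Conclusion

In the stationary serial model with bounded parameters and no amplification, EP can be learned from disjoint logs of a vanishing fraction of the stages. The observation time is polynomial in the number of stages and exponential in the largest gap. No estimator avoids the exponential dependence, even with synchronized logs and known kernels.

Several questions remain. First, the constants in the two exponents are far apart, and we have not optimized them. Second, the matching step is a nonconvex minimization, for which we claim no fast algorithm. Third, the upper bound relies on exponential kernels and on one module per stage. Finally, both bounds concern passive observation of a stationary system, so they do not cover start-up transients or time-varying error injection.

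## Appendix A: Proof of the Upper Bound

### A.1 Proof of Proposition 1

Let $r<s$. Given $\mathcal C_{r,s-1}$, the set $\mathcal C_{r,s}$ is a Poisson process. A mixed moment of linear statistics of a Poisson process is a sum over set partitions of products of integrals. Hence, for imaginary $z_1,\dots,z_j$,
$$
\mathbb E\Big[\prod_{v=1}^j\sum_{x\in\mathcal C_{r,s}}e^{-z_vx}\ \Big|\ \mathcal C_{r,s-1}\Big]=\sum_\pi\prod_{B\in\pi}\Big(\kappa_s(z_B)\sum_{x\in\mathcal C_{r,s-1}}e^{-z_Bx}\Big),
$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$ and $z_B=\sum_{v\in B}z_v$.

Apply this identity to $(0)$, $(z,-z)$, $(2z,-2z)$ and $(z,z,-2z)$. Take expectations, multiply by $\mu_r$ and sum over $r<s$, using that $P_{s-1}$ is even. The term $r=s$ adds $\mu_s$ to each coordinate. This gives (2). ∎

### A.2 Proof of Proposition 2

Primes denote quantities computed at $\theta'$. For $|z|\ge4A$ we have $|\kappa_s(z)|\le\alpha_s/3$. Hence $|g_s(z)|,|g_s(2z)|\le\alpha_s/9$ and $|h_s(z)|\le\alpha_s/27$. On this region, with the operator norm induced by $|\cdot|$,
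$$
|V_s|\le2\Lambda_s,\qquad\|\mathbf M_s\|\le2,\qquad\|\mathbf M_s-\mathbf M_s'\|\le C\big(|\alpha_s-\alpha_s'|+|\beta_s-\beta_s'|\big).\tag{A.1}
$$
The first bound follows by induction from $|V_s|\le\Lambda_s+\frac{10}{27}\alpha_s|V_{s-1}|$ and $\alpha_s\Lambda_{s-1}\le\Lambda_s$. The third holds because the derivatives of $\kappa_s$ in $\alpha_s$ and $\beta_s$ are bounded there.

**Lemma 1.** Let $e_s=\sup_{|z|\ge8A}|V_s-V_s'|$. Every parameter of stage $s$ differs between $\theta$ and $\theta'$ by at most $Ce_s$. Moreover, $e_{s-1}\le Ce_s$.

*Proof.* For $s=1$ this follows from $V_1=\mu_1\mathbf 1$. Let $s\ge2$, and write $\alpha=\alpha_s$, $\beta=\beta_s$, $\xi=\alpha\beta$ and $\Lambda=\Lambda_{s-1}$.

By (2), both $P_{s-1}$ and $Q_{s-1}$ equal $\Lambda+O(z^{-2})$ at infinity. Therefore
$$
P_s(z)-\Lambda_s=g_sP_{s-1}=-\Lambda\xi^2z^{-2}+O(z^{-4}),
$$
$$
Q_s(z)-2P_s(z)-P_s(2z)+2\Lambda_s=h_sQ_{s-1}=-\tfrac12\Lambda\xi^3z^{-3}+\tfrac34\Lambda\xi^3\beta z^{-4}+O(z^{-5}).
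$$
Put $f_1=\Lambda\xi^2$, $f_2=\Lambda\xi^3$ and $f_3=\Lambda\xi^3\beta$. Cauchy's estimate on $|z|=8A$ gives $|f_i-f_i'|\le Ce_s$. We have
$$
\xi-\xi'=\frac{(f_2-f_2')-\xi'(f_1-f_1')}{f_1},\qquad
\beta-\beta'=\frac{(f_3-f_3')-\beta'(f_2-f_2')}{f_2}.
$$
Since $f_1,f_2\ge c\Lambda$, it follows that
$$
|\alpha-\alpha'|+|\beta-\beta'|\le Ce_s/\Lambda\le Ce_s.\tag{A.2}
$$
The identity $f_1-f_1'=\xi'^2(\Lambda-\Lambda')+\Lambda(\xi^2-\xi'^2)$ now gives $|\Lambda-\Lambda'|\le Ce_s$. Then $\mu_s=\Lambda_s-\alpha\Lambda$ and (A.2) give $|\mu_s-\mu_s'|\le Ce_s$.

Finally, (2) yields
$$
\mathbf M_s'(V_{s-1}-V_{s-1}')=(V_s-V_s')-(\mu_s-\mu_s')\mathbf 1-(\mathbf M_s-\mathbf M_s')V_{s-1}.\tag{A.3}
$$
By (A.1) and (A.2), the right side is at most $Ce_s$ in norm. The factor $1/\Lambda$ in (A.2) cancels the factor $\Lambda$ in the bound on $V_{s-1}$.

On $|z|=8A$, the triangular matrix $\mathbf M_s'$ has bounded entries and diagonal entries of modulus at least $c$, so its inverse is bounded. The maximum principle on $\{|z|\ge8A\}\cup\{\infty\}$ gives $e_{s-1}\le Ce_s$. ∎

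**Lemma 2 (Two-constants theorem; Ransford, 1995, Section 4.3).** There is an absolute $\gamma\in(0,1)$ such that every bounded analytic function $f$ on $\{|z|>4A\}\cup\{\infty\}$ satisfies
$$
\sup_{|z|\ge8A}|f(z)|\le\Big(\sup_{\omega\in I}|f(\mathrm i\omega)|\Big)^{\gamma}\Big(\sup_{|z|>4A}|f(z)|\Big)^{1-\gamma}.
$$

In the variable $4A/z$, this is the two-constants theorem for the unit disc minus a fixed slit. The exponent $\gamma$ is the minimum of the harmonic measure of the slit over the closed disc of radius $1/2$.

*Proof of Proposition 2.* Let $\eta$ be the maximum on the right side of (3). Fix $a=s_{i-1}$ and $b=s_i$. Let $\Delta$ be the largest difference between $\theta$ and $\theta'$ among the parameters of stages $a+1,\dots,b$. Define $\theta''\in\Theta$ to agree with $\theta$ on stages up to $a$ and with $\theta'$ afterwards.

By (2),
$$
V_b'-V_b''=\mathbf M_b'\cdots\mathbf M_{a+1}'(V_a'-V_a).
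$$
Either $a\in\mathcal L$ or $a=0$. Hence $|V_b-V_b''|\le(1+2^L)\eta$ on the segment $\mathrm iI$.

On the whole region $|z|\ge4A$, (A.1) and (A.3) give
$$
|V_s-V_s''|\le2|V_{s-1}-V_{s-1}''|+CS\Delta\qquad(a<s\le b).
$$
Since $V_a=V_a''$, we obtain $|V_b-V_b''|\le C2^LS\Delta$ there.

Apply Lemma 1 to the pair $\theta,\theta''$ at stages $b,b-1,\dots,a+1$, and then apply Lemma 2 to each coordinate of $V_b-V_b''$. This gives
$$
\Delta\le C^L\sup_{|z|\ge8A}|V_b-V_b''|\le C^L\eta^\gamma(S\Delta)^{1-\gamma}.
$$
If $\Delta>0$, dividing by $\Delta^{1-\gamma}$ gives $\Delta\le C^{L/\gamma}S^{1/\gamma}\eta$. Taking the maximum over $i$ proves (3). ∎

### A.3 Proof of Theorem 1

We use three standard facts about a Poisson process with intensity measure $\Pi$. For the first two, see Last and Penrose (2017).

- **(P1)** The joint cumulant of the sums of $F_1,\dots,F_j$ over the process is $\int F_1\cdots F_j\,d\Pi$.
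- **(P2)** A square-integrable functional $F$ satisfies $\operatorname{Var}F\le\int\mathbb E|D_xF|^2\,\Pi(dx)$, where $D_xF$ is the change in $F$ caused by adding the point $x$. This is the Poincaré inequality.
- **(P3)** If $\Pi$ is finite, the Kullback–Leibler (KL) divergence of the process with intensity $f\Pi$ from the process with intensity $\Pi$ is $\int(f\log f-f+1)\,d\Pi\le\int(f-1)^2d\Pi$.

**Lemma 3.** Let $Z_n$ be the size of generation $n$ of a branching process with one ancestor and Poisson offspring of means at most $1$. If $n\le n'$ and $n'\ge1$, then $\mathbb E\binom{Z_n}j\le(2n')^j$ for all $j\ge1$.

*Proof.* The function $\zeta\mapsto\mathbb E(1+\zeta)^{Z_n}-1$ is a composition of $n$ increasing maps of the form $e^{\alpha\zeta}-1$. Each is at most $\zeta/(1-\zeta)$ on $[0,1)$. The composition is therefore at most $\zeta/(1-n\zeta)$, which is at most $1$ at $\zeta=1/(2n')$. Each term of its power series is then at most $1$. ∎

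Consider the family tree of one error, from stage $r$ to stage $s$. Let $Z$ be the size of $\mathcal C_{r,s}$, and let $D$ be the sum of all delays in the tree. By Lemma 3 and Minkowski's inequality, every fixed moment of $Z$ and of $D$ is at most $S^C$.

**Lemma 4.** Let $\Phi_r$ be functions of these trees that do not depend on $\theta$, with $|\Phi_r|\le Z^3(1+D)$. Then $\sum_{r\le s}\mu_r\mathbb E_\theta\Phi_r$ is $S^C$-Lipschitz on $\Theta$.

*Proof.* By (P3), the KL divergence between the offspring processes of one individual, under $(\alpha,\beta)$ and $(\alpha',\beta')$, equals
$$
\alpha\log\frac\alpha{\alpha'}-\alpha+\alpha'+\alpha\Big(\frac{\beta'}\beta-1-\log\frac{\beta'}\beta\Big)\le C|\theta-\theta'|^2 .
$$
Each generation has mean size at most $1$. By the chain rule, the divergence between the two tree laws is at most $CS|\theta-\theta'|^2$.

For densities $p,p'$ of these laws, $\int(\sqrt p-\sqrt{p'})^2$ is at most their KL divergence. The Cauchy–Schwarz inequality gives
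$$
|\mathbb E_\theta\Phi_r-\mathbb E_{\theta'}\Phi_r|^2\le2\big(\mathbb E_\theta|\Phi_r|^2+\mathbb E_{\theta'}|\Phi_r|^2\big)\,CS|\theta-\theta'|^2 .
$$
The moment bounds on $Z$ and $D$, which also control the effect of changing $\mu_r$, complete the proof. ∎

**Lemma 5.** The map $y$ is continuous. There is a length $d\le(Se^L)^C$ such that $|\theta-\theta'|\le(Se^L)^C|y(\theta)-y(\theta')|$ for all $\theta,\theta'\in\Theta$.

*Proof.* The first coordinate of $\mathbb E\widehat Y_s$ is $\Lambda_s$, which is $S^C$-Lipschitz by Lemma 4. For nonzero $\omega'\in(2\pi/d)\mathbb Z$ we have $\mathbb EJ_{s,k}(\omega')=0$. The other coordinates are therefore cumulants divided by $d$. By (P1), at $\omega'\in\Omega$ they equal
$$
\sum_{r\le s}\mu_r\,\mathbb E\sum_{x\in\mathcal C_{r,s}^{\,j}}e^{-\mathrm i\omega'\,\mathbf n\cdot x}\Big(1-\frac{\max x-\min x}d\Big)_+,
$$
where $\mathbf n$ is $(1,-1)$, $(2,-2)$ or $(1,1,-2)$, and $j$ is its length. Continuity follows from Lemma 4.

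Given $\omega\in I$, choose $\omega'\in\Omega$ with $|\omega-\omega'|\le2\pi/d$. We have $|\mathbf n\cdot x|\le2D$ and $\max x-\min x\le D$. Hence each coordinate of $V_s(\mathrm i\omega)-\mathbb E\widehat Y_s(\omega')$ has the form $\sum_r\mu_r\mathbb E\Phi_r$ with $|\Phi_r|\le14Z^3D/d$. By Lemma 4, this difference is $(S^{C_2}/d)$-Lipschitz in $\theta$, for some constant $C_2$.

Let $B$ be the factor $(Se^L)^C$ in (3). Then
$$
|\theta-\theta'|\le B\,|y(\theta)-y(\theta')|+\frac{BS^{C_2}}d\,|\theta-\theta'| .
$$
Take $d=2BS^{C_2}$ and move the last term to the left side. ∎

**Lemma 6.** If $T\ge d$, then $\mathbb E_\theta|\widehat Y-y(\theta)|^2\le(Sd)^C/T$.

*Proof.* Fix one coordinate $F$ of $\widehat Y_s(\omega)$, and view it as a functional of the Poisson process of family trees. Let $n_k$ be the number of stage-$s$ errors in sub-window $k$. By (P1), its cumulants of order at most four are at most $dS^C$. Hence $\mathbb En_k^4\le(Sd)^C$.

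Add a tree that has $Z$ points at stage $s$, of which $z_k$ fall in sub-window $k$. A product of at most three transforms in that sub-window changes by at most $3z_k(n_k+Z)^2$. Since $\sum_kz_k\le Z$, the Cauchy–Schwarz inequality gives
$$
|D_xF|^2\le\frac9{(Kd)^2}\,Z\sum_{k\le K}z_k(n_k+Z)^4 .
$$
The integral of $\sum_kz_k$ over the time of the root is $ZKd$. By (P2),
$$
\operatorname{Var}F\le\frac{72}{Kd}\sum_{r\le s}\mu_r\big(\mathbb EZ^2\,\mathbb En_1^4+\mathbb EZ^6\big)\le\frac{(Sd)^C}{T},
$$
because $Kd\ge T/2$. Now sum over the at most $CSd$ coordinates. Only the marginal law of each log has been used. ∎

*Proof of Theorem 1.* Take $d$ from Lemma 5. If $T<d$, the risk is at most $A^2\le A^2d/T$. Otherwise, the definition of $\widehat\theta$ gives $|y(\widehat\theta)-y(\theta)|\le2|\widehat Y-y(\theta)|$, and Lemmas 5 and 6 apply. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Proof of Proposition 3

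Put $\rho=4/5$. Order the children of each individual independently of their delays, and list generation $n$ lexicographically. Let $X_1,\dots,X_{Z_n}$ be its times in that order. For $j\ge1$, define a finite measure on $\mathbb R^{j-1}$ by
$$
G_n^{(j)}=\mathbb E\sum_{i_1<\dots<i_j}\delta_{(X_{i_2}-X_{i_1},\,\dots,\,X_{i_j}-X_{i_{j-1}})} .
$$
Its mass is $\mathbb E\binom{Z_n}j$. By Lemma 3, this is at most $(4m)^j$ for $n\le m+1$.

For $\omega\in\mathbb R^j$ with $\sum_v\omega_v=0$, put
$$
\widehat G_n^{(j)}(\omega)=\mathbb E\sum_{i_1<\dots<i_j}\exp\Big(\mathrm i\sum_v\omega_vX_{i_v}\Big),\qquad x(\omega)=\prod_{v=1}^j(1-\mathrm i\omega_v)^{-1}.
$$
The function $\widehat G_n^{(j)}$ is the Fourier transform of $G_n^{(j)}$ at the frequency $(\omega_{v+1}+\dots+\omega_j)_{v<j}$. The linear map from $(\omega_2,\dots,\omega_j)$ to this frequency has determinant one. Finally, let
$$
H^{(j)}=\sum_{i=0}^mw_i\,G_{i+1}^{(j)} .
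$$

**Lemma 7.** For all $j\geq1$ and all $\omega$ with sum zero, $|\widehat H^{(j)}(\omega)|\le\rho^m(4m)^j|x(\omega)|$.

*Proof.* We first show that
$$
|1-x(\omega)|\le2\rho\qquad\text{whenever }\sum_v\omega_v=0.\tag{B.1}
$$
This is clear if $|x|\le3/5$. Otherwise $1+\sum_v\omega_v^2\le|x|^{-2}<25/9$. An argument of $x$ is
$$
\sum_v\arctan\omega_v=\sum_v(\arctan\omega_v-\omega_v),
$$
whose modulus is at most $\frac13\sum_v|\omega_v|^3\le\frac13(16/9)^{3/2}<\pi/2$. Thus $\operatorname{Re}x>0$ and $|1-x|\le\sqrt2$, which proves (B.1).

Next, group $j$ individuals of generation $n+1$ by their parents. The groups form a partition $\pi$ of $\{1,\dots,j\}$ into intervals. A parent has on average $1/k!$ sets of $k$ children, and the $j$ final delays are independent. Hence $\widehat G_{n+1}=\mathsf B\widehat G_n$, where
$$
(\mathsf BF)^{(j)}(\omega)=x(\omega)\sum_\pi\frac1{\pi!}F^{(|\pi|)}(\omega_\pi).
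$$
Here $|\pi|$ is the number of blocks and $\pi!$ is the product of the factorials of their sizes. The vector $\omega_\pi$ consists of the block sums of $\omega$, so it also has sum zero.

Let $\mathsf B_0$ be the positive operator $(\mathsf B_0f)_j=\sum_\pi f_{|\pi|}/\pi!$ on sequences. Setting $\omega=0$ shows that $\mathsf B_0^{\,n}(1,0,0,\dots)$ is the sequence of masses $\mathbb E\binom{Z_n}j$.

Suppose that $|F^{(j)}|\le f_j$ for all $j$. Use (B.1) for the partition into singletons, and $|x|\le1$ for the other partitions. This gives
$$
\Big|\Big(\tfrac12(F-\mathsf BF)\Big)^{(j)}\Big|\le\rho\,(\mathsf B_0f)_j,\qquad\big|(\mathsf BF)^{(j)}\big|\le|x|\,(\mathsf B_0f)_j .
$$
We have $\widehat H=\mathsf B\big((\mathrm{Id}-\mathsf B)/2\big)^m\widehat G_0$ with $\widehat G_0=(1,0,0,\dots)$. Therefore $|\widehat H^{(j)}|\le\rho^m|x|\,\mathbb E\binom{Z_{m+1}}j$. ∎

We now convert this Fourier bound into a total variation bound. Let $\xi_\ell$ denote a sum of $\ell$ standard exponential variables minus $\ell$.

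For $\boldsymbol\ell\in\{0,\dots,N\}^j$, define $G_{n,\boldsymbol\ell}^{(j)}$ in the same way as $G_n^{(j)}$, after adding an independent copy of $\xi_{\ell_v}$ to $X_{i_v}$ for each $v$. Put $H^{(j)}_{\boldsymbol\ell}=\sum_iw_iG^{(j)}_{i+1,\boldsymbol\ell}$.

**Lemma 8.** We have $H^{(1)}_{\boldsymbol\ell}=0$, and for $j\ge2$,
$$
\|H^{(j)}_{\boldsymbol\ell}\|\le\rho^{m/2}(23m)^j\prod_{v=1}^j\Big(\frac{N+1}{\ell_v+1}\Big)^{1/8}.
$$

*Proof.* The first claim follows from $\mathbb EZ_n=1$ and $\sum_iw_i=0$. Let $j\ge2$ and write $H=H^{(j)}_{\boldsymbol\ell}$.

*An $L^2$ bound.* The added variables multiply $|\widehat H^{(j)}|$ by $\prod_v(1+\omega_v^2)^{-\ell_v/2}$. For $n\ge1$,
$$
\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(1+\omega^2)^n}\le\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{1+n\omega^2}=\frac1{2\sqrt n}.\tag{B.2}
$$
Apply Lemma 7, drop the factor with $v=1$, and integrate over $\omega_2,\dots,\omega_j$. By Plancherel's theorem, $H$ has a density with
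$$
\|H\|_2\le\rho^m(4m)^j\prod_{v=2}^j(\ell_v+1)^{-1/4}.
$$

*A weighted bound.* Put $\sigma=4\sqrt N$ and $\Psi(y)=\exp(-\sum_{v<j}|y_v|/\sigma)$. Then $\|\Psi\|_2^2=\sigma^{j-1}$.

Fix the genealogy and $j$ individuals of a generation $n\le m+1$. Below their most recent common ancestor, their ancestral lines split into at most $2j-2$ unbranched segments. Extend the segment ending at the $v$th individual by $\ell_v$ further steps. Each segment $e$ then has at most $2N$ steps, and the centered total delays $\xi^{e}$ of the segments are independent.

The $j$ individuals belong to the same generation, so the means cancel in their differences. Each consecutive difference $y_v$ is therefore a signed sum of the $\xi^e$ along the path joining two consecutive individuals. The individuals below a segment form an interval in the lexicographic order, so each segment lies on at most two of these paths. Hence
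$$
\sum_v|y_v|\le2\sum_e|\xi^e| .
$$

For $|t|\le1/2$ we have $\mathbb Ee^{t\xi_\ell}=(e^{-t}/(1-t))^\ell\le e^{\ell t^2}$. Taking $t=\pm2/\sigma$ gives $\mathbb Ee^{2|\xi^e|/\sigma}\le2e^{1/2}\le4$. The conditional mean of $1/\Psi$ is thus at most $16^j$. Since $\sum_i|w_i|=1$,
$$
\int|H|/\Psi\le16^j(4m)^j=(64m)^j .
$$

*Combination.* Two applications of the Cauchy–Schwarz inequality give
$$
\|H\|^2\le\int|H|\Psi\cdot\int|H|/\Psi\le\|H\|_2\|\Psi\|_2(64m)^j\le\rho^m(512m^2)^j\prod_{v=2}^j\Big(\frac N{\ell_v+1}\Big)^{1/4}.
$$
The claim follows because $512<23^2$ and $(N+1)/(\ell_1+1)\ge1$. ∎

*Proof of Proposition 3.* The last $N$ generations will supply the added variables $\xi_\ell$, and will also make the terms with large $j$ small.

Let $p_n=\Pr(Z_n>0)$. Then $p_0=1$ and $p_{n+1}=1-e^{-p_n}$. Since $\frac12\le(1-e^{-p})^{-1}-p^{-1}\le1$ for $p>0$,
$$
\frac1{n+1}\le p_n\le\frac2{n+2}.\tag{B.3}
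$$

Let $q_\ell$ be the probability that generation $N$ is nonempty and that its most recent common ancestor lies in generation $\ell$. A lone survivor counts as its own ancestor. Thus $\sum_{\ell=0}^Nq_\ell=p_N$.

If $\ell\le N/2$, this ancestor has at least two children with descendants in generation $N$. For any individual of generation $\ell$, the number of such children is Poisson$(p_{N-\ell-1})$. Since $\mathbb EZ_\ell=1$,
$$
q_\ell\le\tfrac12p_{N-\ell-1}^2\le8/N^2\qquad(\ell\le N/2).
$$
Splitting the sum at $N/2$, we obtain
$$
\sum_{\ell=0}^Nq_\ell\Big(\frac{N+1}{\ell+1}\Big)^{1/8}\le\frac8{N^2}\cdot\frac87(N+1)+2^{1/8}p_N\le\frac{22}N.\tag{B.4}
$$

Given $\ell$, the first $\ell$ delays leading to the common ancestor are independent of the genealogy and of all other delays. Generation $N$ therefore has the form $\xi_\ell+\mathcal D_\ell$, where $\mathcal D_\ell$ is a nonempty random set independent of $\xi_\ell$. Consequently, the descendants after $N$ generations of an individual at time $X$ have law
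$$
\delta_\varnothing+\sum_{\ell}q_\ell\big(\operatorname{Law}(X+\xi_\ell+\mathcal D_\ell)-\delta_\varnothing\big).
$$

Given generation $n$, the law of generation $n+N$ is the convolution of these laws over $X_1,\dots,X_{Z_n}$, where convolution means independent superposition. Expand the convolution, take expectations and pass to shapes. This gives
$$
\nu_{n+N}=\delta_\varnothing+\sum_{j\ge1}\sum_{\boldsymbol\ell}q_{\ell_1}\cdots q_{\ell_j}\int\mathcal K_{\boldsymbol\ell}(y)\,G^{(j)}_{n,\boldsymbol\ell}(dy).\tag{B.5}
$$
Here $\mathcal K_{\boldsymbol\ell}(y)$ is the image, under the shape map, of the convolution of the $j$ signed measures $\operatorname{Law}(t_v+\mathcal D_{\ell_v})-\delta_\varnothing$. The times $t_1,\dots,t_j$ are any times with consecutive differences $y$.

The kernel $\mathcal K_{\boldsymbol\ell}$ does not depend on $n$, and $\|\mathcal K_{\boldsymbol\ell}(y)\|\le2^j$. For $n\le m+1$, the series (B.5) converges in total variation, since its $j$th term has norm at most $(8mp_N)^j$.

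Apply (B.5) with $n=i+1$, multiply by $w_i$ and sum. The terms $\delta_\varnothing$ cancel. Lemma 8 and (B.4) then give
$$
\Big\|\sum_iw_i\nu_{N+1+i}\Big\|\le\rho^{m/2}\sum_{j\ge2}\Big(\frac{2\cdot23\cdot22\,m}N\Big)^j\le\rho^{m/2},
$$
because $N\ge2048m$ makes the ratio less than $1/2$. ∎

### B.2 Proof of Theorem 2

Let $a=s_{i-1}$ and $b=s_i$ satisfy $b-a=L$. Write $|\chi|$ for the number of points of a shape $\chi$.

**Lemma 9.** Let $\beta_s=1$ and $\alpha_s=\alpha\le1$ for all $s$, and define $\nu_n$ with Poisson$(\alpha)$ offspring. Let $|u_r|\le1$, with $u_r=0$ outside $a<r\le b$. For $0\le\varepsilon\le1/2$, let $\mathbb P_\varepsilon$ be the law of the joint or disjoint logs when $\mu_r=1+\varepsilon u_r$. Then
$$
\mathrm{KL}(\mathbb P_\varepsilon\|\mathbb P_0)\le\varepsilon^2TS\int|\chi|\,d|\Xi|,\qquad\Xi=\sum_{a<r\le b}u_r\nu_{b-r}.
$$

*Proof.* Consider one run. Families rooted outside stages $a+1,\dots,b$ are independent of the other families, and their law does not depend on $\varepsilon$.

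No logged stage lies strictly between $a$ and $b$. Hence a family rooted in stages $a+1,\dots,b$ affects the logs only through three objects: its first time $t$ at stage $b$, its nonempty shape $\chi$ at stage $b$, and its later descendants relative to $t$.

By translation invariance of Lebesgue measure, the pairs $(t,\chi)$ form a Poisson process with intensity
$$
dt\otimes(\Pi+\varepsilon\Xi),\qquad\Pi=\sum_{a<r\le b}\nu_{b-r},
$$
restricted to nonempty shapes. The later descendants are independent marks, whose law given $\chi$ does not depend on $\varepsilon$.

Keep only the marked points that put an error into a log during $[0,T)$. Given $\chi$, a family has on average at most $|\chi|$ errors at each stage from $b$ onward. The expected Lebesgue measure of the retained times $t$ is therefore at most $TS|\chi|$. For disjoint logs, the same bound holds after summing over the runs, since each run logs one stage.

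By (P3) and the data processing inequality,
$$
\mathrm{KL}(\mathbb P_\varepsilon\|\mathbb P_0)\le\varepsilon^2TS\int|\chi|\Big(\frac{d\Xi}{d\Pi}\Big)^2d\Pi .
$$
The claim follows from $|\Xi|\le\Pi$. ∎

*Proof of Theorem 2.* We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two parameters are at distance $\varepsilon$ and their KL divergence is at most $1/2$, then every estimator has risk at least $\varepsilon^2/16$ at one of them. In both comparisons below, one of the two systems is $\mu\equiv1$.

*The exponential term.* Suppose that $L\ge2051$. Put $m=\lfloor(L-2)/2049\rfloor\geq1$ and $N=2048m$, so that $N+1+m\le L-1$. Set
$$
u_{b-N-1-i}=\frac{w_i}{\max_k|w_k|}\qquad(0\le i\le m),
$$
and set all other $u_r$ to zero. Then $|u|=1$. Since $\max_k|w_k|\ge1/(m+1)$, Proposition 3 gives $\|\Xi\|\le(m+1)\rho^{m/2}$.

We have $\mathbb EZ_n^2=n+1$, so $\int|\chi|^2d\Pi\le L^2$. Using $|\Xi|\le\Pi$ and the Cauchy–Schwarz inequality,
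$$
\int|\chi|\,d|\Xi|\le L(m+1)^{1/2}\rho^{m/4}\le Ce^{-cL}.
$$
By Lemma 9, the divergence is at most $C\varepsilon^2TSe^{-cL}$. Taking $\varepsilon^2=\min\{1/4,\ e^{cL}/(2CST)\}$ gives the term $e^{cL}/S$ of the theorem. If $L\le2050$, that term is at most a constant times $\sqrt S$ and is covered by the next step.

*The polynomial term.* Change only $\mu_S$, from $1$ to $1+\varepsilon$. Among disjoint logs, only the run that logs stage $S$ is affected. Reveal all earlier stages of the relevant run on the whole time axis. By (P3), the divergence is at most $\varepsilon^2T\,\mathbb E[1/\lambda_S(0)]$, computed at $\mu\equiv1$.

In that system $\Lambda_s=s$, $\lambda_S(0)\ge1$ and $\mathbb E\lambda_S(0)=S$. Since $P_{S-1}$ is the spectrum of $\mathbf t_{S-1}$, (2) and (B.2) give
$$
\operatorname{Var}\lambda_S(0)=\frac1{2\pi}\int\frac{P_{S-1}(\mathrm i\omega)}{1+\omega^2}\,d\omega=\sum_{n=1}^{S-1}\frac{S-n}{2\pi}\int\frac{d\omega}{(1+\omega^2)^n}\le S^{3/2}.
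$$
By Chebyshev's inequality, $\Pr(\lambda_S(0)<S/2)\le4/\sqrt S$. Hence $\mathbb E[1/\lambda_S(0)]\le6/\sqrt S$. Taking $\varepsilon^2=\min\{1/4,\ \sqrt S/(12T)\}$ gives the term $\sqrt S$. ∎

## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I., and Muzy, J.-F. (2018). Uncovering causality from multivariate Hawkes integrated cumulants. *Journal of Machine Learning Research*, 18.

Alessandrini, G. and Vessella, S. (2005). Lipschitz stability for the inverse conductivity problem. *Advances in Applied Mathematics*, 35:207–241.

Andersen, I. T., Hahn, U., Arnspang, E. C., Nejsum, L. N., and Jensen, E. B. V. (2018). Double Cox cluster processes, with applications to photoactivated localization microscopy. *Spatial Statistics*, 27:58–73.

De, A., O'Donnell, R., and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. In *Proceedings of STOC*.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11:493–503.

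Hong, C. and Shelton, C. R. (2022). Deep Neyman-Scott processes. In *Proceedings of AISTATS*. arXiv:2111.03949.

Jin, S. and Huang, B. (2026). Causal structure learning in Hawkes processes with complex latent confounder networks. In *Proceedings of ICLR*. arXiv:2508.11727.

Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Kim, Y., Koehler, F., Moitra, A., Mossel, E., and Ramnarayan, G. (2019). How many subpopulations is too many? Exponential lower bounds for inferring population histories. In *Proceedings of RECOMB*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V., and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Møller, J. and Christoffersen, A. D. (2018). Pair correlation functions and limiting distributions of iterated cluster point processes. *Journal of Applied Probability*, 55:789–809.

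Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proceedings of STOC*.

Neyman, J. and Scott, E. L. (1958). Statistical approach to problems of cosmology. *Journal of the Royal Statistical Society, Series B*, 20:1–43.

Pan, F., Zhang, Y., Head, L., Liu, J., Elli, M., and Alvarez, I. (2022). Quantifying error propagation in multi-stage perception system of autonomous vehicles via physics-based simulation. In *Winter Simulation Conference*, pages 2511–2522.

Pan, F., Zhang, Y., Hong, Y., Head, L., and Liu, J. (2026). A computationally efficient learning of artificial intelligence system reliability considering error propagation. arXiv:2603.18201.

Pan, F., Zhang, Y., Liu, J., Head, L., Elli, M., and Alvarez, I. (2024). Reliability modeling for perception systems in autonomous vehicles: A recursive event-triggering point process approach. *Transportation Research Part C*, 169:104868.

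Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
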